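\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\conv}{conv}

\title{Intrinsic consensus-based optimization beyond the cut locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Kim and Park proved that intrinsic consensus-based optimization converges in mean-field law when the swarm and the minimizer lie in one convex geodesic ball and the noise obeys a curvature-dependent bound. We remove the ball and find the sharp noise condition. On a closed $d$-dimensional manifold, with no cutoff, the variance about the minimizer decays exponentially for large inverse temperature if and only if $2\lambda>(d-2)\sigma^2$, provided that the critical set of the distance to the minimizer is polar and carries no initial mass. With the noise damped at infinity, the result extends to complete manifolds with Ricci curvature bounded below. Polarity is automatic on real-analytic manifolds that are not doubly covered by a sphere. It cannot be dropped: on $SO(3)$, any positive noise level can prevent consensus. A change of the noise amplitude removes this obstruction. On closed manifolds we also prove convergence of the time-discrete particle algorithm.
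\end{abstract}

\maketitle

\section{Introduction}
Consensus-based optimization (CBO) \cite{PTTM} looks for a global minimizer $x^*$ of a nonconvex function $\E$ using only function values. Particles drift toward an average that favors low values of $\E$, and are perturbed by a noise that fades as they approach it.

\medskip
\noindent\textbf{CBO in Euclidean space.}
For a probability measure $\rho$ and $\alpha>0$, define the Gibbs measure
\[
\eta_\alpha[\rho]:=\frac{e^{-\alpha\E}\rho}{\int e^{-\alpha\E}\dd\rho}.
\]
In $\mathbb R^d$ the mean-field dynamics has drift $\lambda u_t$ and noise amplitude $\sigma\|u_t\|$, where $u_t(x)=\int(y-x)\dd\eta_\alpha[\rho_t](y)$. After the first analysis in \cite{CCTT}, Fornasier, Klock and Riedl \cite{FKR} showed that, if $2\lambda>d\sigma^2$ and $\alpha$ is large, then
\[
\V[\rho_t]:=\frac12\int\dist(x,x^*)^2\dd\rho_t(x)
\]
decays exponentially down to any prescribed accuracy. More recent Euclidean results include mean-square bounds for the discrete algorithm \cite{BRV}, uniform-in-time propagation of chaos \cite{GHKV}, and long-time guarantees for a regularized model \cite{CLS}.

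\medskip
\noindent\textbf{CBO on manifolds.}
Spheres and Stiefel manifolds were first treated through their embeddings \cite{FHPS,HKKKY}. Huang, Kim and Park \cite{HKP} introduced an intrinsic model in which $y-x$ becomes $\log_xy$. Their convergence theorem \cite[Theorem 4.1]{HKP} is the closest earlier result, and to our knowledge the only one for this model. It assumes sectional curvatures in $[-\kappa_-,\kappa_+]$, and it confines the swarm and $x^*$ to a ball $B_R(o)$ with
\begin{equation}\label{eq:ball}
R<\min\Big\{\frac{\operatorname{inj}(M)}2,\frac{\pi}{2\sqrt{\kappa_+}}\Big\}.
\end{equation}
The argument also requires (see Remark \ref{rem:compare})
\begin{equation}\label{eq:old}
2\lambda>\sigma^2\big(d+2(d-1)\sqrt{\kappa_-}R\big).
\end{equation}
On a sphere, one must therefore know in advance a hemisphere containing $x^*$. The experiments in \cite{HKP}, on $\mathbb S^2$, $\mathbb H^2$ and $SO(3)$, are run without cutoffs and lie outside the theorem.

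\medskip
\noindent\textbf{Geometric difficulties.}
Three problems appear when the ball is removed.
\begin{enumerate}
\item Near the cut locus of $x^*$, the vectors $\log_xy$ and $\log_xx^*$ may point in opposite directions, however close $y$ is to $x^*$. The uniform drift estimate on which \cite{HKP} relies is then false.
\item Logarithms can cancel far from $x^*$. Drift and noise vanish together at such points, so mass may be trapped.
\item In negative curvature, an unbounded noise amplitude pushes mass to infinity.
\end{enumerate}

\noindent\textbf{Our approach and main model.}
Fix $\lambda,\sigma>0$. We study
\begin{equation}\label{eq:main}
\partial_t\rho_t=-\lambda\operatorname{div}(u_t\rho_t)+\frac{\sigma^2}2\Delta\big(h^2\|u_t\|^2\rho_t\big),
\qquad u_t(x)=\int\log_xy\dd\eta_\alpha[\rho_t](y),
\end{equation}
for measures on a closed set $\Omega\subset M$. Ties between minimizing geodesics may be broken arbitrarily (Definition \ref{def:weak}). The standing assumptions are as follows.

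\smallskip
\noindent\textbf{(M)} \textit{$M$ is a complete connected smooth Riemannian manifold of dimension $d$, without boundary, and $\operatorname{Ric}\ge-(d-1)\kappa$ for some $\kappa\ge0$.}

\smallskip
\noindent\textbf{(H)} \textit{The function $h:M\to[0,1]$ is smooth, $o\in M$, and one of the following holds.}
\begin{itemize}
\item[(H1)] \textit{Global model: $\Omega=M$, $d\ge2$, $h>0$, and $h\dist(\cdot,o)$ is bounded.}
\item[(H2)] \textit{Localized model: the sectional curvature is at most $\kappa_+$, $\Omega=\overline{B_R(o)}$ with $R$ as in \eqref{eq:ball}, and $h=0$ outside $B_R(o)$.}
\end{itemize}

\noindent\textbf{(E)} \textit{$\E$ is bounded and continuous on $\Omega$. There is $x^*\in\Omega$ with $h(x^*)>0$ and $\inf_{\Omega\setminus B_\varepsilon(x^*)}\E>\E(x^*)$ for every $\varepsilon>0$.}

\smallskip
\noindent\textbf{(I)} \textit{$\rho_0\in\cP_4(\Omega)$ and $x^*\in\operatorname{supp}\rho_0$.}

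\smallskip
Here $\cP_p$ denotes the probability measures with finite $p$-th moment, with the Wasserstein distance $W_p$. On a closed manifold, (H1) allows $h\equiv1$, that is, no cutoff at all. Case (H2) contains the setting of \cite[Section 4]{HKP}.

We do not estimate the drift error. Instead we let $\alpha\to\infty$ by compactness and analyze the limit equation. A Krylov-type regularity theorem shows that limit mass can stay on the cut locus only at critical points of $\dist(\cdot,x^*)$. Potential theory then shows that no mass reaches these points if they form a polar set.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item Equation \eqref{eq:main} has weak solutions across the cut locus (Theorem \ref{thm:exist}).
\item Under the polarity condition \textbf{(P)} of Section \ref{sec:2}, exponential convergence holds if and only if $2\lambda>(d-2)\sigma^2h(x^*)^2$ (Theorem \ref{thm:main}). This removes \eqref{eq:ball} and replaces \eqref{eq:old} by a sharp condition with no curvature in it. In case (H2), condition \textbf{(P)} always holds.
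\item On closed manifolds the discrete algorithm converges, with thresholds for the particle number and the step size that are uniform in large $\alpha$ (Theorem \ref{thm:alg}).
\item For real-analytic metrics, polarity can fail only on two-fold quotients of topological spheres (Proposition \ref{prop:analytic}). On $SO(3)$, convergence does fail (Proposition \ref{prop:so3}). With a different noise amplitude, \textbf{(P)} is not needed (Theorem \ref{thm:mod}).
\end{itemize}
As in \cite{FKR,HKP}, the size required of $\alpha$ depends on the time horizon. Our thresholds come from compactness and are not explicit. We do not prove uniqueness of weak solutions; the convergence theorem applies to all of them.

Section \ref{sec:2} collects the tools, Section \ref{sec:3} proves stability and existence, and Section \ref{sec:4} proves convergence. Section \ref{sec:5} returns to the three test manifolds of \cite{HKP}. Two lemmas are proved in Appendix \ref{app}.

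\section{Preliminaries}\label{sec:2}
We write $r:=\dist(\cdot,x^*)$, and fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. The cut locus $\Cut(x^*)$ is closed and has zero volume. Away from it and from $x^*$, Laplacian comparison \cite{Pet} gives
\begin{equation}\label{eq:lap}
\Delta r\le(d-1)(r^{-1}+\sqrt\kappa).
\end{equation}

\subsection{Set-valued logarithms and critical points}
Let $\Log_xy$ be the set of $v\in T_xM$ with $\exp_xv=y$ and $\|v\|=\dist(x,y)$. For $\xi\in T_xM$ put $H(\xi,y):=\max_{v\in\Log_xy}\langle v,\xi\rangle$. In the spirit of Filippov \cite{Fil}, for $\eta\in\cP_1(M)$ we define
\[
U(\eta;x):=\Big\{v\in T_xM:\ \langle v,\xi\rangle\le\int H(\xi,y)\dd\eta(y)\ \text{ for all }\xi\in T_xM\Big\}.
\]
This closed convex set contains $\int\log_xy\dd\eta(y)$ for every Borel choice of $\log_xy\in\conv\Log_xy$. Moreover, $U(\delta_y;x)=\conv\Log_xy$.

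\begin{lemma}\label{lem:U}
\textup{(i)} Every $v\in U(\eta;x)$ satisfies $\|v\|\le\int\dist(x,y)\dd\eta(y)\le r(x)+\int r\dd\eta$.

\textup{(ii)} If $\eta_n\to\eta$ in $W_1$, $v_n\in U(\eta_n;x_n)$, and $v_n\to v\in T_xM$ in $TM$, then $v\in U(\eta;x)$.

\textup{(iii)} If $\eta(\Cut(x))=0$, then $U(\eta;x)$ is a single point. For each $\eta$, we have $\eta(\Cut(x))=0$ for almost every $x$ with respect to volume.
\end{lemma}

The proof is in Appendix \ref{app}. The critical set of $r$ in the sense of Grove and Shiohama \cite{GS} is the closed set
\[
\Crit(x^*):=\{x\ne x^*:\ 0\in\conv\Log_xx^*\}\subset\Cut(x^*).
\]
For $d\ge2$, a compact set $F$ is \emph{polar} if it has zero Newtonian capacity in local coordinates (logarithmic capacity if $d=2$). We use two classical facts \cite[Chapter III]{Lan}. First, compact sets of $\sigma$-finite $(d-2)$-dimensional Hausdorff measure are polar. Second, by Evans's theorem applied in finitely many charts, a compact polar set $F$ carries a finite measure $\mu$ such that
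\begin{equation}\label{eq:evans}
\int k(\dist(x,y))\dd\mu(y)=\infty\qquad\text{for all }x\in F,
\end{equation}
where $k(s)=s^{2-d}$ for $d\ge3$ and $k(s)=\log^+(1/s)$ for $d=2$. The following condition is assumed only where stated.

\smallskip
\noindent\textbf{(P)} \textit{Every compact subset of $\Omega\cap\Crit(x^*)$ is polar, and $\rho_0(\Crit(x^*))=0$.}

\smallskip
In case (H2), no point of $\Omega$ is a cut point of another, so \textbf{(P)} holds trivially.

\subsection{Weak solutions}
For $v\in T_xM$ and $a\ge0$, set
\[
\cL_{v,a}\phi(x):=\lambda\langle v,\nabla\phi(x)\rangle+\frac{\sigma^2}2h(x)^2a^2\Delta\phi(x),\qquad \cL_v:=\cL_{v,\|v\|}.
\]

\begin{definition}\label{def:weak}
A curve $\rho\in C([0,T],\cP_1(\Omega))$ is a weak solution of \eqref{eq:main} if there is a Borel field $u$ such that $u_t(x)\in U(\eta_\alpha[\rho_t];x)$ for $\rho_t\dd t$-a.e.\ $(t,x)$ and
\begin{equation}\label{eq:weak}
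\int\phi\dd\rho_t=\int\phi\dd\rho_0+\int_0^t\!\!\int\cL_{u_s}\phi\dd\rho_s\dd s,\qquad\phi\in C_c^2(M),\ t\in[0,T].
\end{equation}
\end{definition}

Identity \eqref{eq:weak} then holds also for $C^2$ functions that are constant outside a compact set.

\begin{lemma}\label{lem:krylov}
Suppose that a continuous curve $\rho$ satisfies \eqref{eq:weak} with $\cL_{b_s,a_s}$ in place of $\cL_{u_s}$, where $b$ and $a$ are Borel and locally bounded. If $S\subset[0,T]\times M$ is a Borel set that is null for $\mathrm dt\otimes\mathrm{vol}$, then $ha=0$ holds $\rho_t\dd t$-a.e.\ on $S$.
\end{lemma}

\begin{proof}
We use the following theorem of Bogachev, Krylov and R\"ockner \cite[Theorem 6.3.1]{BKRS}. Let $\mu\ge0$ be a finite measure on $(0,T)\times O$, with $O\subset\mathbb R^d$ open, and let $A=(A^{ij})$ be a bounded Borel field of nonnegative symmetric matrices. If
\[
\int(\partial_t\phi+A^{ij}\partial_{ij}\phi)\dd\mu\le C(\sup|\phi|+\sup|\nabla\phi|)\quad\text{for all }\phi\in C_c^\infty((0,T)\times O),
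\]
then $(\det A)^{1/(d+1)}\mu$ is absolutely continuous. The weak formulation extends to time-dependent test functions. Hence the theorem applies in each relatively compact chart, with $\mu=\rho_t\dd t$ and $A^{ij}=\frac{\sigma^2}2h^2a^2g^{ij}$.
\end{proof}

\subsection{Test functions}
Fix a smooth concave nondecreasing $\theta:[0,\infty)\to[0,1]$ with $\theta(s)=s$ near $0$ and $\theta=1$ on $[2,\infty)$. Let $F$ be compact, possibly empty. Let $G:M\to[0,\infty]$ be continuous, infinite exactly on $F$, and smooth elsewhere. Assume that $G$ has compact support or tends to infinity at infinity. Then $G_n:=\theta(G/n)$ is smooth and admissible in \eqref{eq:weak}. It equals $1$ near $F$, and
\begin{equation}\label{eq:trunc}
G_n\to\mathbf 1_F,\qquad nG_n\uparrow G,\qquad \cL_{v,a}G_n\le\tfrac1n\theta'(G/n)\,\cL_{v,a}G\quad\text{off }F.
\end{equation}
Since $s\theta'(s)\le\theta(s)$, Gr\"onwall's inequality for $G_n$ and monotone convergence give, for solutions of \eqref{eq:weak},
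\begin{equation}\label{eq:gron}
\cL_{u_t}G\le CG\ \text{ off }F\quad\Longrightarrow\quad\int G\dd\rho_t\le e^{Ct}\int G\dd\rho_0.
\end{equation}

Under \textbf{(M)} there is a smooth $\tilde r$ with $1+r\le\tilde r\le C(1+r)$ and $\|\nabla\tilde r\|+|\Delta\tilde r|\le C$ \cite[Chapter I, Theorem 4.2]{SY}. Put $Q:=\tilde r^4$. By \textbf{(H)} we have $h\le C/\tilde r$. Thus, whenever $\|v\|\le a\le r+B$,
\begin{equation}\label{eq:Q}
\cL_{v,a}Q\le C\tilde r^3(\tilde r+B+B^2\tilde r^{-2})\le C'(Q+B^4),
\end{equation}
with $C'$ independent of $B\ge0$. The last lemma is also proved in Appendix \ref{app}.

\begin{lemma}\label{lem:smooth}
Let $f\in C^\infty([0,\infty))$ be nondecreasing, and constant near $0$ and near $\infty$. There are smooth functions $\Phi_k$, constant outside a fixed compact set, such that $\Phi_k\to f(r)$ uniformly and in $C^2_{\rm loc}(M\setminus\Cut(x^*))$, while $\|\nabla\Phi_k\|\le C$ and $\Delta\Phi_k\le C$.
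\end{lemma}

\section{Stability and Existence}\label{sec:3}

\subsection{A compactness principle}
Fix $T>0$ and numbers $\alpha_n>0$. Consider Borel curves $\rho^n$ in $\cP_4(\Omega)$ and Borel fields $u^n$, and write $\eta^n_t:=\eta_{\alpha_n}[\rho_t^n]$. We call $(\rho^n,u^n)$ an \emph{approximating sequence} if:
\begin{itemize}
\item[(S1)] $\int r^4\dd\rho^n_t\le B$ and $\|u_t^n\|\le r+B$, with $B$ independent of $n$ and $t$;
\item[(S2)] $u^n_t(x)\in U(\eta^n_t;x)$ for $\rho^n_t\dd t$-a.e.\ $(t,x)$ with $r(x)<n$;
\item[(S3)] for each $\phi\in C_c^2(M)$,
\[
\mathcal R_n(\phi):=\sup_{t\le T}\Big|\int\phi\dd\rho^n_t-\int\phi\dd\rho_0-\int_0^t\!\!\int\cL_{u^n_s}\phi\dd\rho^n_s\dd s\Big|\to0.
\]
\end{itemize}
Fix a countable $\mathcal D\subset C_c^\infty(M)$ such that each $\phi\in C_c^2(M)$ is a $C^2$ limit of elements of $\mathcal D$ supported in one compact set. Given (S1), it suffices to check (S3) on $\mathcal D$.

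\begin{proposition}\label{prop:compact}
\textup{(i)} An approximating sequence has a subsequence along which $\rho^n_t\to\rho_t$ in $W_2$, uniformly in $t$. The limit is a continuous curve starting at $\rho_0$.

\textup{(ii)} Suppose also that $\eta_t^n\to\eta_t$ in $W_1$, uniformly in $t$, with $\eta$ continuous. Then $\rho$ satisfies \eqref{eq:weak} with a field $u$ such that, $\rho_t\dd t$-a.e.,
\[
u_t(x)\in U(\eta_t;x),\qquad\text{and}\qquad u_t(x)=0\ \text{ if }\ \eta_t(\Cut(x))>0.
\]
Along a further subsequence, for all $\Theta\in C_c(TM)$,
\begin{equation}\label{eq:young}
\int_0^T\!\!\int\Theta(u^n_t)\dd\rho^n_t\dd t\to\int_0^T\!\!\int\Theta(u_t)\dd\rho_t\dd t.
\end{equation}
\end{proposition}

\begin{proof}
(i) The set $\{\mu\in\cP_4(\Omega):\int r^4\dd\mu\le B\}$ is $W_2$-compact, and its topology is generated by the integrals of the $\phi\in\mathcal D$. For each such $\phi$, the functions $t\mapsto\int\phi\dd\rho_t^n$ are within $\mathcal R_n(\phi)$ of functions with a common Lipschitz constant. The Arzel\`a--Ascoli theorem and a diagonal argument give the claim.

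(ii) Let $\pi^n$ be the image of $\rho^n_t\dd t$ under $(t,x)\mapsto(t,u^n_t(x))\in[0,T]\times TM$. By (S1), a subsequence converges weakly to a measure $\pi$. We disintegrate it as $\pi_{t,x}(\mathrm dv)\rho_t(\mathrm dx)\dd t$. Every point of $\operatorname{supp}\pi$ is a limit of points $(t_n,v_n)$ with $v_n\in U(\eta^n_{t_n};x_n)$. By Lemma \ref{lem:U}(ii), $\pi_{t,x}$ is therefore carried by $U(\eta_t;x)$. Put
\[
u_t(x):=\int v\dd\pi_{t,x}\in U(\eta_t;x),\qquad a_t(x)^2:=\int\|v\|^2\dd\pi_{t,x}.
\]
Passing to the limit in (S3) gives \eqref{eq:weak} with the operator $\cL_{u,a}$.

It remains to show that $\pi_{t,x}$ is a Dirac mass. The Borel set
\[
S:=\{(t,x)\in[0,T]\times\Omega:\eta_t(\Cut(x))>0\}
\]
is null for $\mathrm dt\otimes\mathrm{vol}$, and off $S$ the set $U(\eta_t;x)$ is a point, by Lemma \ref{lem:U}(iii). In case (H2), $S$ is empty. In case (H1), Lemma \ref{lem:krylov} gives $a=0$ a.e.\ on $S$, so $\pi_{t,x}=\delta_0$ there. Hence $\pi_{t,x}=\delta_{u_t(x)}$ a.e. This gives $a=\|u\|$ and \eqref{eq:young}.
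\end{proof}

\subsection{Existence}
Let $\xi$ be a centered random vector in $T_xM$ with identity covariance and finite third moment. For $\tau\le1$ put $w:=\tau\lambda v+\sqrt\tau\sigma h(x)a\,\xi$. Taylor's formula along the geodesic $s\mapsto\exp_x(sw)$ gives
\begin{equation}\label{eq:step}
\mathbb E\,\phi(\exp_xw)=\phi(x)+\tau\cL_{v,a}\phi(x)+O(\tau^{3/2}).
\end{equation}
The constant depends only on $\lambda,\sigma$, on bounds for $\|v\|$, $a$ and $\mathbb E\|\xi\|^3$, and on the $C^3$ norm of $\phi$ on the region covered by these geodesics.

\begin{theorem}\label{thm:exist}
For all $\alpha,T>0$, equation \eqref{eq:main} has a weak solution on $[0,T]$. It can be chosen invariant under all isometries that preserve $\Omega$, $\E$, $h$ and $\rho_0$.
\end{theorem}

\begin{proof}
Fix $n$ and a step $\tau$, and set $\mu^0:=\rho_0$. Given $\mu^k$, let $v^k(x)$ be the element of least norm in $U(\eta_\alpha[\mu^k];x)$ if $r(x)<n$, and $0$ otherwise. This field is Borel by Lemma \ref{lem:U}(ii). Let $\mu^{k+1}$ be the law of $\exp_xw$, where $x\sim\mu^k$, $v=v^k(x)$, $a=\|v\|$, and $\xi$ is uniform on the sphere of radius $\sqrt d$. The construction respects the stated isometries.

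Since $\E$ is bounded,
\[
\|v^k\|\le r+B_k,\qquad B_k:=e^{\alpha(\sup\E-\inf\E)}\int r\dd\mu^k.
\]
As long as all steps have length at most $1$, we have $\int r\dd\mu^k\le n+1+\int r\dd\rho_0$, and so $\|v^k\|\le C_n$. By induction, both properties hold for all $k$ if $\tau$ is small in terms of $n$.

In case (H2) we must check that the scheme stays in $\Omega$. By \eqref{eq:ball}, $\Omega$ is geodesically convex and $f:=\frac12\dist(\cdot,o)^2$ is strongly convex on it \cite{Pet}. Put $g:=R^2/2-f(x)\ge0$. Then $\langle\nabla f,\log_xy\rangle\le g-c\dist(x,y)^2$ for $y\in\Omega$, so $\langle\nabla f,v\rangle\le g-c\|v\|^2$. Also $h(x)\le Cg$. For small $\tau$ it follows that
\[
f(\exp_xw)-f(x)\le\tau\lambda(g-c\|v\|^2)+C\sqrt\tau\,g+C\tau^2\|v\|^2\le g,
\]
as required.

Set $(\rho^n_t,u^n_t):=(\mu^k,v^k)$ for $t\in[k\tau,(k+1)\tau)$. By \eqref{eq:step} we may choose $\tau=\tau_n$ so small that $\mathcal R_n(\phi)\le1/n$ for the first $n$ elements of $\mathcal D$, and that the error in \eqref{eq:step} for $\phi=Q$ is at most $\tau$. By \eqref{eq:Q} and Jensen's inequality,
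\[
\int Q\dd\mu^{k+1}\le(1+C\tau)\int Q\dd\mu^k,
\]
with $C$ independent of $n$. Thus $(\rho^n,u^n)$ is an approximating sequence with $\alpha_n=\alpha$. The map $\mu\mapsto\eta_\alpha[\mu]$ is uniformly continuous on $W_1$-compact sets, so Proposition \ref{prop:compact} yields a weak solution.
\end{proof}

\section{Global Convergence}\label{sec:4}
The argument has four steps.

\smallskip
\noindent$\bullet$ Step A: The Gibbs measures concentrate at $x^*$, which identifies the equation satisfied as $\alpha\to\infty$ (Proposition \ref{prop:limit}).

\noindent$\bullet$ Step B: Under \textbf{(P)}, the limit gives no mass to the cut locus (Proposition \ref{prop:cut}).

\noindent$\bullet$ Step C: A Lyapunov function that absorbs the curvature gives decay of the limit (Proposition \ref{prop:decay}).

\noindent$\bullet$ Step D: Compactness transfers the decay to large finite $\alpha$ (Theorem \ref{thm:main}).

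\subsection{Concentration of the Gibbs measure}
The idea of combining a lower bound on the mass near $x^*$ with a quantitative Laplace principle is due to \cite{FKR}, and was adapted to manifolds in \cite{HKP}. We need the following version.

\begin{lemma}\label{lem:laplace}
For every $\varepsilon>0$ there are $q>0$ and $\phi\in C_c^2(M)$, with $0\le\phi\le1$ and $\phi(x^*)=1$, such that:

\textup{(i)} for every $B$ there is $p>0$ with $\cL_{v,a}\phi\ge-p\phi$ whenever $\|v\|\le a\le r+B$;

\textup{(ii)} for all $\alpha>0$ and $\mu\in\cP_1(\Omega)$ with $\int\phi\dd\mu>0$,
\[
\int r\dd\eta_\alpha[\mu]\le\varepsilon+e^{-\alpha q}\frac{\int r\dd\mu}{\int\phi\dd\mu}.
\]
\end{lemma}

\begin{proof}
Choose $q$ with $\E\ge\E(x^*)+2q$ on $\Omega\cap\{r\ge\varepsilon\}$. Choose $s$ below the injectivity radius at $x^*$ so that $h\ge h(x^*)/2$ and $\E\le\E(x^*)+q$ on $\{r\le s\}$. Put $\psi:=1-r^2/s^2$ and $\phi:=\psi_+^3$. Then $\int e^{-\alpha\E}\dd\mu\ge e^{-\alpha(\E(x^*)+q)}\int\phi\dd\mu$, and splitting the integral at $r=\varepsilon$ gives (ii).

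On $\{r<s\}$, with $m:=\sigma^2h^2a^2$, Young's inequality gives
\begin{align*}
\cL_{v,a}\phi&\ge-3\lambda a\psi^2\|\nabla\psi\|+3m\psi\|\nabla\psi\|^2+\tfrac32m\psi^2\Delta\psi\\
&\ge-\frac{3\lambda^2}{2\sigma^2h^2}\psi^3+\tfrac32m\psi\big(\|\nabla\psi\|^2+\psi\Delta\psi\big).
\end{align*}
The last bracket is continuous on $\{r\le s\}$ and positive where $\psi=0$. It is therefore at least $-C\psi^2$. Since $m\le\sigma^2(s+B)^2$, (i) follows.
\end{proof}

Let $u_*(x):=\log_xx^*$ off $\Cut(x^*)$, and $u_*:=0$ on $\Cut(x^*)$. Write $\cL_*:=\cL_{u_*}$. Off the cut locus,
\[
\cL_*=-\lambda r\,\partial_r+\frac{\sigma^2}2h^2r^2\Delta.
\]
A \emph{limit curve} is a curve $\rho\in C([0,T],\cP_2(\Omega))$ that satisfies \eqref{eq:weak} with $u=u_*$ and
\begin{equation}\label{eq:noncrit}
\rho_t\big(\Cut(x^*)\setminus\Crit(x^*)\big)=0\quad\text{for a.e. }t.
\end{equation}

\begin{proposition}\label{prop:limit}
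Let $\alpha_n\to\infty$.

\textup{(i)} Any weak solutions on $[0,T]$ with parameters $\alpha_n$ form an approximating sequence, after finitely many terms are discarded.

\textup{(ii)} Every approximating sequence has a subsequence along which $\sup_t\int r\dd\eta^n_t\to0$, the curves $\rho^n$ converge uniformly in $W_2$ to a limit curve, and \eqref{eq:young} holds with $u=u_*$.
\end{proposition}

\begin{proof}
(i) Only (S1) needs proof. Take $\varepsilon=1$ in Lemma \ref{lem:laplace}, and note that $\int\phi\dd\rho_0>0$ by \textbf{(I)}. For a weak solution, $e(t):=\int r\dd\eta_\alpha[\rho_t]$ is continuous. Suppose that $e\le2$ on $[0,t_1]$. Then $\|u_t\|\le r+2$ there, so \eqref{eq:Q}, \eqref{eq:gron} and Lemma \ref{lem:laplace}(i) give
\[
\int Q\dd\rho_t\le C_1,\qquad\int\phi\dd\rho_t\ge e^{-pT}\int\phi\dd\rho_0\qquad(t\le t_1).
\]
Lemma \ref{lem:laplace}(ii) now gives $e\le1+C_2e^{-\alpha q}$ on $[0,t_1]$. The constants do not depend on $\alpha$ or $t_1$, and at $t=0$ the last bound holds unconditionally. If $C_2e^{-\alpha q}<1$, continuity yields $e<2$ on $[0,T]$, and (S1) follows.

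(ii) Pass to a subsequence as in Proposition \ref{prop:compact}(i). Given $\varepsilon$, take $\phi$ from Lemma \ref{lem:laplace}. By (S3), $y(t):=\int\phi\dd\rho_t$ satisfies $y(t)-y(s)\ge-p\int_s^ty$ for $s<t$. Hence $y\ge e^{-pT}y(0)>0$. So $\int\phi\dd\rho^n_t$ is bounded away from zero, uniformly in $t$ and in large $n$, and Lemma \ref{lem:laplace}(ii) gives $\limsup_n\sup_t\int r\dd\eta^n_t\le\varepsilon$.

Since $\varepsilon$ is arbitrary, Proposition \ref{prop:compact}(ii) applies with $\eta_t=\delta_{x^*}$. It gives $u=u_*$ a.e. It also gives $0\in\conv\Log_xx^*$ for $\rho_t\dd t$-a.e.\ $(t,x)$ with $x\in\Cut(x^*)$, which is \eqref{eq:noncrit}.
\end{proof}

\subsection{Absence of mass on the cut locus}

\begin{proposition}\label{prop:cut}
Under \textbf{(P)}, every limit curve satisfies $\rho_t(\Cut(x^*))=0$ for a.e.\ $t$.
\end{proposition}

\begin{proof}
Only case (H1) needs an argument. By \eqref{eq:noncrit}, it suffices to show that $\rho_t(F)=0$ for every $t$ and every compact $F\subset\Crit(x^*)$.

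Choose $s_0>0$ such that $2s_0$ is smaller than $\dist(F,x^*)$ and than the injectivity radius at every point of $F$. Let $\beta$ be the maximum of $2\lambda/(\sigma^2h^2r)$ on the closed $2s_0$-neighborhood of $F$. Write $r_y:=\dist(\cdot,y)$. By compactness there is $A_0\ge0$ such that $\Delta r_y\ge(d-1)/r_y-A_0$ for $y\in F$ and $0<r_y\le s_0$.

Take a smooth $g:(0,\infty)\to[0,\infty)$ that vanishes on $[2s_0,\infty)$ and satisfies
\[
g'(s)=-s^{1-d}e^{(A_0+\beta)s}\quad\text{for }s\le s_0.
\]
For $0<r_y\le s_0$,
\[
\Delta g(r_y)+\beta\|\nabla g(r_y)\|=|g'(r_y)|\Big(\frac{d-1}{r_y}-A_0-\Delta r_y\Big)\le0.
\]
For $r_y\ge s_0$ the left side is bounded, uniformly in $y\in F$.

With $\mu$ from \eqref{eq:evans}, put $G:=\int g(r_y)\dd\mu(y)$. This function has compact support and is smooth off $F$. By Fatou's lemma it tends to infinity at $F$. Off $\Cut(x^*)$,
\[
\cL_*G\le\frac{\sigma^2}2h^2r^2\big(\Delta G+\beta\|\nabla G\|\big)\le C,
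\]
and $\cL_*=0$ on $\Cut(x^*)$. Hence \eqref{eq:trunc} gives
\[
\rho_t(F)\le\int G_n\dd\rho_t\le\int G_n\dd\rho_0+\frac{Ct}n\longrightarrow\rho_0(F)=0.\qedhere
\]
\end{proof}

\subsection{Dissipative estimate}
Define
\[
\sigma_*:=\sigma h(x^*),\qquad\Lambda:=\sup_\Omega h^2\big(d+(d-1)\sqrt\kappa\,r\big)<\infty.
\]
In $\mathbb R^d$ with $h\equiv1$, the diffusion generated by $\cL_*$ has Lyapunov exponent $-\lambda+(d-2)\sigma^2/2$. A negative exponent is classically detected by a small power $r^p$ \cite{Kha}. We insert an exponential factor that cancels the curvature term in \eqref{eq:lap}.

\begin{proposition}\label{prop:decay}
Suppose that $2\lambda>(d-2)\sigma_*^2$. There are $C_0,c>0$, independent of $T$, such that every limit curve with $\rho_t(\Cut(x^*))=0$ for a.e.\ $t$ satisfies $\V[\rho_t]\le C_0e^{-ct}$. If $2\lambda>\sigma^2\Lambda$, this holds with $C_0=\V[\rho_0]$ and $c=2\lambda-\sigma^2\Lambda$.
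\end{proposition}

\begin{proof}
\textbf{Step 1: A Lyapunov function.} We work on $\Omega\setminus(\Cut(x^*)\cup\{x^*\})$. By continuity of $h$, there are $p\in(0,2]$, $\nu\in(0,\lambda)$ and $s_0>0$ such that
\[
\tfrac{\sigma^2}2h^2(d-2+p)\le\lambda-\nu\quad\text{on }\{r\le s_0\}.
\]
Put $A:=(d-1)\sqrt\kappa+d/s_0$ and $f_0(r):=\int_0^rs^{p-1}e^{-As}\dd s$. By \eqref{eq:lap},
\[
\cL_*f_0(r)\le r^pe^{-Ar}\Big[-\lambda+\frac{\sigma^2h^2}2\Big(d-2+p-\frac{d}{s_0}r\Big)\Big]\le-\nu r^pe^{-Ar}.
\]
For $r\ge s_0$ the last step holds because the inner bracket is nonpositive. Similarly,
\begin{equation}\label{eq:r2}
\cL_*r^2\le\big[-2\lambda+\sigma^2h^2(d+(d-1)\sqrt\kappa\,r)\big]r^2\le(-2\lambda+\sigma^2\Lambda)r^2.
\end{equation}
Since $hr$ is bounded, the bracket in \eqref{eq:r2} is at most $-\lambda$ outside some ball $\{r\le R_1\}$. Choose $\delta>0$ with $\delta\sigma^2\Lambda r^2\le\frac\nu2r^pe^{-Ar}$ for $r\le R_1$, and put $f(r):=f_0(r)+\delta r^2$. Since $f(r)\le r^p/p+\delta r^2$, there is $c>0$ such that
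\begin{equation}\label{eq:lyap}
\cL_*f(r)\le-\tfrac\nu2r^pe^{-Ar}-\delta\lambda r^2\le-cf(r).
\end{equation}
If $2\lambda>\sigma^2\Lambda$, then by \eqref{eq:r2} we may instead take $f(r)=r^2/2$, $p=2$ and $c=2\lambda-\sigma^2\Lambda$.

\textbf{Step 2: Integration.} For $j\ge2$ let $\chi_j(s):=\chi(js)(1-\chi(s/j))$ and $f_j(r):=\int_0^r\chi_jf'\dd s$. Off the cut locus,
\[
\cL_*f_j(r)=\chi_j(r)\cL_*f(r)+\tfrac{\sigma^2}2h^2r^2\chi_j'(r)f'(r)\le-c\chi_j(r)f(r)+Cj^{-p}.
\]
Apply \eqref{eq:weak} to the approximations $\Phi_k$ of $f_j(r)$ from Lemma \ref{lem:smooth}. The functions $\cL_*\Phi_k$ are bounded above uniformly in $k$, and the cut locus carries no mass. Fatou's lemma as $k\to\infty$, followed by dominated convergence as $j\to\infty$, gives
\[
\int f(r)\dd\rho_{t_2}-\int f(r)\dd\rho_{t_1}\le-c\int_{t_1}^{t_2}\!\!\int f(r)\dd\rho_t\dd t\qquad(t_1<t_2).
\]
Thus $\int f(r)\dd\rho_t\le e^{-ct}\int f(r)\dd\rho_0$. Since $f(r)$ dominates a multiple of $r^2$, the claim follows.
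\end{proof}

\subsection{Convergence toward the minimizer}
We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \textbf{(M)}, \textbf{(H)}, \textbf{(E)}, \textbf{(I)} and \textbf{(P)}, and let $\rho_0\ne\delta_{x^*}$. The following are equivalent.
\begin{itemize}
\item[(a)] $2\lambda>(d-2)\sigma^2h(x^*)^2$.
\item[(b)] There are $C,c>0$ with the following property. For every $T>0$ there is $\alpha_0$ such that, for all $\alpha\ge\alpha_0$, every weak solution of \eqref{eq:main} on $[0,T]$ satisfies
\[
\V[\rho_t]\le Ce^{-ct},\qquad0\le t\le T.
\]
\end{itemize}
If $2\lambda>\sigma^2\Lambda$, then \textup{(b)} holds with $c=2\lambda-\sigma^2\Lambda$ and any $C>\V[\rho_0]$.
\end{theorem}

In particular, (b) gives $\V[\rho_t]\le\varepsilon$ whenever $c^{-1}\log(C/\varepsilon)\le t\le T$.

\begin{proof}
Assume (a). Take $C_0,c$ from Proposition \ref{prop:decay}, and any $C>C_0$. If the bound fails for some $T$, there are $\alpha_n\to\infty$, weak solutions $\rho^n$ and times $t_n\le T$ with $\V[\rho^n_{t_n}]>Ce^{-ct_n}$. Proposition \ref{prop:limit} yields a limit curve with $\V[\rho_t]\ge Ce^{-ct}$ for some $t$. This contradicts Propositions \ref{prop:cut} and \ref{prop:decay}. Hence (b) and the last assertion hold.

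Now assume (b), and suppose that $2\lambda\le(d-2)\sigma_*^2$. Let $G\ge0$ be compactly supported, smooth off $x^*$, and equal to $-\log r$ near $x^*$. Since $r\Delta r=d-1+O(r)$ and $h=h(x^*)+O(r)$, near $x^*$ we have
\[
\cL_*G=\lambda-\tfrac{\sigma^2}2h^2(r\Delta r-1)\le C_1r.
\]
After enlarging $C_1$, the bound $\cL_*G\le C_1r$ holds on $M\setminus\{x^*\}$.

By Theorem \ref{thm:exist}, Proposition \ref{prop:limit} and (b), for each $T$ there is a limit curve $\rho^T$ on $[0,T]$ with $\V[\rho^T_t]\le Ce^{-ct}$. By \eqref{eq:trunc},
\[
\int G_n\dd\rho^T_T\le\int G_n\dd\rho_0+\frac{C_1}n\int_0^\infty(2Ce^{-ct})^{1/2}\dd t.
\]
As $T\to\infty$, the left side tends to $G_n(x^*)=1$. Letting $n\to\infty$ gives $\rho_0(\{x^*\})=1$, which was excluded.
\end{proof}

\begin{remark}\label{rem:compare}
\textup{In the setting of \cite{HKP}, we have $\Lambda\le d+2(d-1)\sqrt{\kappa_-}R$, so \eqref{eq:old} implies $2\lambda>\sigma^2\Lambda$. The condition printed in \cite[Theorem 4.1]{HKP} has $\sigma^2/2$ where \eqref{eq:old} has $\sigma^2$. The difference comes from the estimate of the diffusion term in \cite[Lemma 4.1]{HKP}, where $\int r^2\dd\rho_t=2\V[\rho_t]$ is counted as $\V[\rho_t]$. For $d\le2$, Theorem \ref{thm:main} puts no restriction on the noise. On a Cartan--Hadamard manifold, (H2) allows every $R$, and (a) does not deteriorate as $R$ grows.}
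\end{remark}

\subsection{The discrete algorithm}
Let $M$ be closed and assume (H1). Draw $x_1^0,\dots,x_N^0$ independently from $\rho_0$. With $\mu^k:=\frac1N\sum_i\delta_{x_i^k}$, set
\begin{equation}\label{eq:alg}
\begin{aligned}
v^k(x)&:=\int\log_xy\dd\eta_\alpha[\mu^k](y),\\
x_i^{k+1}&:=\exp_{x_i^k}\big(\tau\lambda v^k(x_i^k)+\sqrt\tau\sigma h(x_i^k)\|v^k(x_i^k)\|\xi_i^k\big).
\end{aligned}
\end{equation}
Given the past, the $\xi_i^k$ are independent standard Gaussian tangent vectors. The map $\log_xy\in\conv\Log_xy$ is any fixed Borel choice. For $h\equiv1$, this is the scheme used in the experiments of \cite{HKP}.

\begin{theorem}\label{thm:alg}
Assume \textbf{(P)} and $2\lambda>(d-2)\sigma_*^2$. Take $C_0,c$ from Proposition \ref{prop:decay} and $C>C_0$. For all $T,\varepsilon>0$ there are $\alpha_0,N_0,\tau_0>0$ such that, whenever $\alpha\ge\alpha_0$, $N\ge N_0$ and $\tau\le\tau_0$,
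\[
\mathbb P\big(\V[\mu^k]\le Ce^{-ck\tau}\text{ for all }k\le T/\tau\big)\ge1-\varepsilon.
\]
\end{theorem}

\begin{proof}
Otherwise there are parameters $\alpha_n\ge n$, $N_n\ge n^4$ and $\tau_n\le n^{-4}$ whose failure events $A_n$ have probability greater than $\varepsilon$. Realize all these systems on one probability space, and let $(\rho^n,u^n)$ be the piecewise constant interpolations of $(\mu^k,v^k)$. Condition (S2) holds by construction, and (S1) holds because $M$ is compact.

Fix $\phi\in\mathcal D$. By \eqref{eq:step},
\[
\int\phi\dd\mu^{k+1}-\int\phi\dd\mu^k=\tau\int\cL_{v^k}\phi\dd\mu^k+O(\tau^{3/2})+Z_k,
\]
where the $Z_k$ are martingale differences. Each $Z_k$ is an average of $N$ conditionally independent centered terms of variance $O(\tau)$. Since $\|v^k\|\le\operatorname{diam}M$, no constant depends on $\alpha$. Doob's inequality and the independence of the initial points give
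\[
\mathbb E\,\mathcal R_n(\phi)\le C_\phi(N_n^{-1/2}+\tau_n^{1/2}),
\]
which is summable. So $(\rho^n,u^n)$ is almost surely an approximating sequence. As in the proof of Theorem \ref{thm:main}, Propositions \ref{prop:limit}--\ref{prop:decay} show that almost surely only finitely many $A_n$ occur. Hence $\mathbb P(A_n)\to0$, a contradiction.
\end{proof}

\subsection{A noise amplitude that needs no polarity}
Condition \textbf{(P)} enters because a mean of logarithms can vanish through cancellation. The mean of their lengths cannot.

\begin{theorem}\label{thm:mod}
Assume \textup{(H1)}. In the noise terms of \eqref{eq:main} and \eqref{eq:alg}, replace the norm of the consensus vector by
\[
a(x):=\int\dist(x,y)\dd\eta(y),
\]
where $\eta$ is the current Gibbs measure. Then Theorems \ref{thm:exist}, \ref{thm:main} and \ref{thm:alg} hold without \textbf{(P)}.
\end{theorem}

\begin{proof}
Use $\cL_{u,a}$ in \eqref{eq:weak} and (S3). In the proof of Theorem \ref{thm:exist}, put $a=0$ on $\{r\ge n\}$. By Lemma \ref{lem:U}(i), $\|u\|\le a\le r+\int r\dd\eta$, and we include the bound $a^n\le r+B$ in (S1). Thus \eqref{eq:Q}, \eqref{eq:step} and Lemma \ref{lem:laplace} apply as before.

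In Proposition \ref{prop:compact}(ii), the amplitudes now converge locally uniformly, since $|a_t^n-a_t|\le W_1(\eta^n_t,\eta_t)$ on $\{r<n\}$. So the limit solves the equation with $\cL_{u,a}$, where $u_t(x)\in U(\eta_t;x)$ is the barycenter of $\pi_{t,x}$. This gives existence.

When $\alpha_n\to\infty$, we again get $\eta_t=\delta_{x^*}$, and hence $a=r$. This is positive on $\Cut(x^*)$, so Lemma \ref{lem:krylov} gives $\rho_t(\Cut(x^*))=0$ for a.e.\ $t$. Off the cut locus, $\cL_{u,a}=\cL_*$. The limit is therefore a limit curve satisfying the conclusion of Proposition \ref{prop:cut}, which was the only use of \textbf{(P)}.
\end{proof}

\section{Examples and Obstructions}\label{sec:5}

\subsection{The sphere and other real-analytic manifolds}
On $\mathbb S^d$ with $d\ge2$, the set $\Crit(x^*)=\{-x^*\}$ is polar, so \textbf{(P)} only says that $\rho_0(\{-x^*\})=0$. This requirement cannot be omitted, since $\frac12(\delta_{x^*}+\delta_{-x^*})$ is a stationary weak solution. Polarity holds much more generally.

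\begin{proposition}\label{prop:analytic}
Let $M$ and its metric be real-analytic, with $d\ge2$. If $\Crit(x^*)$ has a compact subset that is not polar, then $M$ has a two-sheeted cover homeomorphic to $\mathbb S^d$.
\end{proposition}

The use of subanalytic sets for the cut locus goes back to Buchner \cite{Buc}. Step 3 below follows the classical theory of manifolds in which all geodesics from a point return to it \cite[Chapter 7]{Bes}.

\begin{proof}
\textbf{Step 1: A critical hypersurface.} Subanalytic sets are stable under finite Boolean operations, and under analytic images of relatively compact sets. A compact subanalytic set is a finite union of analytic submanifolds \cite{BM}.

For $L>0$, the set $Z:=\{v\in TM:\|v\|\le L,\ \exp v=x^*\}$ is compact and semianalytic. Its minimizing vectors are those for which $Z$ has no shorter vector with the same base point, so they form a subanalytic set. By Carath\'eodory's theorem, $x\ne x^*$ is critical if and only if some convex combination of $d+1$ minimizing vectors at $x$ vanishes. Hence $\Crit(x^*)\cap\{r\le L\}$ is compact and subanalytic. It has zero volume, and it is polar if its dimension is at most $d-2$. So $\Crit(x^*)$ contains a connected smooth hypersurface $\Sigma$. After shrinking $\Sigma$, choose a unit normal $\mathbf n$.

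\textbf{Step 2: All geodesics from $x^*$ return.} Suppose that $r|_\Sigma$ is differentiable at $x$. The first variation inequality, applied in the directions $\pm\xi\in T_x\Sigma$, gives
\[
\mathrm d(r|_\Sigma)\xi=-\langle v,\xi\rangle/r(x)\quad\text{for every }v\in\Log_xx^*.
\]
Since $x$ is critical, this differential vanishes. By Rademacher's theorem, $r$ equals a constant $\ell$ on $\Sigma$. The displayed identity now holds at every $x\in\Sigma$, and criticality forces
\begin{equation}\label{eq:two}
\Log_xx^*=\{\ell\mathbf n(x),-\ell\mathbf n(x)\}.
\end{equation}

Let $\mathbb S$ be the unit sphere of $T_{x^*}M$, and put $\gamma_\omega(t):=\exp_{x^*}(t\omega)$. The smooth map $\omega(x):=-\partial_t|_{t=\ell}\exp_x(t\mathbf n(x))$ from $\Sigma$ to $\mathbb S$ has the left inverse $\omega\mapsto\gamma_\omega(\ell)$. It is therefore a diffeomorphism onto an open set $O\subset\mathbb S$. By \eqref{eq:two}, $\gamma_\omega(2\ell)=x^*$ for $\omega\in O$. By analyticity, this holds for all $\omega$ in the connected set $\mathbb S$.

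\textbf{Step 3: The covering.} It follows that every normal Jacobi field along $\gamma_\omega$ that vanishes at $0$ also vanishes at $2\ell$. For $\omega\in O$, a nontrivial such field has no zero in $(0,\ell)\cup(\ell,2\ell)$, because both halves of the loop minimize. It has no zero at $\ell$, because $\omega\mapsto\gamma_\omega(\ell)$ is an immersion on $O$. So $\gamma_\omega|_{[0,2\ell]}$ has Morse index zero for $\omega\in O$.

The index is lower semicontinuous in $\omega$, the sum of index and nullity is upper semicontinuous, and the nullity is always $d-1$. Hence the index vanishes for all $\omega$, and $\exp_{x^*}$ is a local diffeomorphism on the open ball of radius $2\ell$.

The map $J\omega:=-\dot\gamma_\omega(2\ell)$ is a smooth involution of $\mathbb S$, and $\gamma_{J\omega}(t)=\gamma_\omega(2\ell-t)$. Glue two copies of that ball by $t\omega\sim(2\ell-t)J\omega$, for $0<t<2\ell$. The result $\widetilde M$ is a closed manifold. It is the one-point compactification of a ball, hence homeomorphic to $\mathbb S^d$. The map $\exp_{x^*}$ induces a local diffeomorphism $\widetilde M\to M$, which is thus the universal covering.

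Give $\widetilde M$ the lifted metric. By the Gauss lemma, the centers $z,z'$ of the two balls satisfy $\dist(z,\cdot)+\dist(z',\cdot)\equiv2\ell$. Applying deck transformations, every point over $x^*$ has such a partner over $x^*$. Let $\tilde x$ lie over some $x\in\Sigma$. All points over $x^*$ are at distance at least $\ell$ from $\tilde x$, and hence at distance exactly $\ell$. They give distinct elements of $\Log_xx^*$. By \eqref{eq:two}, there are exactly two of them.
\end{proof}

Thus \textbf{(P)} holds for every $x^*$ and every absolutely continuous $\rho_0$ on any other complete real-analytic manifold of dimension at least two. Examples are the noncompact ones, the simply connected ones, tori, $SO(n)$ for $n\ge4$, and the Stiefel and Grassmann manifolds of $k$-frames and $k$-planes in $\mathbb R^n$ for $2\le k\le n-2$.

\subsection{Hyperbolic space}
On noncompact manifolds, (H1) damps the noise at infinity. A related truncation is used in $\mathbb R^d$ in \cite{FRRS}. It is suggested in \cite[Section 5.2]{HKP} that no cutoff is needed on $\mathbb H^2$. For the mean-field equation, the damping cannot simply be omitted.

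\begin{proposition}
Let $\Omega=M=\mathbb H^d$ with $d\ge2$, and take $h\equiv1$. If $\rho_0$ has unbounded support, then \eqref{eq:main} has no weak solution, for any $\alpha,T>0$.
\end{proposition}

\begin{proof}
Suppose that $\rho$ is one. Then $B:=\sup_t\int r\dd\eta_\alpha[\rho_t]$ is finite. Since $\log_x$ is $1$-Lipschitz, $\big|\|u_t\|-r\big|\le B$.

For $m\ge1$ let $f(r):=e^{-m/r}$. The functions $\int_0^r(1-\chi(s/j))f'(s)\dd s$ are admissible, and their images under $\cL_{u_t}$ are bounded uniformly in $j$. Hence \eqref{eq:weak} holds for $f(r)$. From $f'=mf/r^2$, $f''\ge-2f'/r$ and $\Delta r\ge1$, we get
\[
\cL_{u_t}f(r)\ge\frac{mf(r)}{r^2}\Big[-\lambda\|u_t\|+\frac{\sigma^2}2\|u_t\|^2\Big(1-\frac2r\Big)\Big].
\]
Put $c:=\sigma^2/4$. The right side is at least $cmf(r)$ for $r\ge R_0$, with $R_0$ independent of $m$. If $m\ge3R_0$, then $r^{-3}e^{-m/r}$ increases on $(0,R_0]$. So everywhere
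\[
\cL_{u_t}f(r)\ge cm\big(f(r)-Ce^{-m/R_0}\big),
\]
with $C$ independent of $m$. Take $R_1>\max\{R_0,1/(cT)\}$. Gr\"onwall's inequality gives
\[
1\ge\int f(r)\dd\rho_T\ge e^{cmT}\big(e^{-m/R_1}\rho_0(r\ge R_1)-Ce^{-m/R_0}\big).
\]
The right side tends to infinity with $m$, a contradiction.
\end{proof}

\subsection{The special orthogonal group $SO(3)$}
Equation \eqref{eq:main} is unchanged when the metric is multiplied by a constant. Up to such a factor, $SO(3)$ with its bi-invariant metric is the round $\mathbb{RP}^3$. On $\mathbb{RP}^d$, the critical set is the whole hypersurface $K:=\{r=\pi/2\}$. The next result shows that polarity cannot be dropped from Theorem \ref{thm:main}, however weak the noise.

\begin{proposition}\label{prop:so3}
Let $M=\mathbb{RP}^d$ be round, with $d\ge3$ and $h\equiv1$. Suppose that $\E$ depends only on $r$, and that $\rho_0$ has a bounded density depending only on $r$. For all $\lambda,\sigma>0$ there is $c_0>0$ such that, for every $T$ and all sufficiently large $\alpha$, every weak solution invariant under the isometries fixing $x^*$ satisfies
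\[
\V[\rho_t]\ge c_0,\qquad0\le t\le T.
\]
\end{proposition}

Such solutions exist by Theorem \ref{thm:exist}.

\begin{proof}
In Steps 1--3, $\alpha$ is fixed, and constants may depend on $\alpha$ and $T$.

\textbf{Step 1: A negative moment.} Let $G>0$ be smooth off $x^*$ and equal to $r^{-1/2}$ near $x^*$. Since $\Delta r=(d-1)\cot r$ and $d\ge3$, we have $\Delta G\le-G/(8r^2)$ for small $r$. There,
\[
\cL_vG\le\Big(\frac{\lambda\|v\|}{2r}-\frac{\sigma^2\|v\|^2}{16r^2}\Big)G\le\frac{\lambda^2}{\sigma^2}G.
\]
Elsewhere $\cL_{u_t}G$ is bounded. By \eqref{eq:gron}, $\int r^{-1/2}\dd\rho_t$ is bounded on $[0,T]$. The same is then true for $\eta_t:=\eta_\alpha[\rho_t]$.

\textbf{Step 2: The consensus vector vanishes on $K$.} Lift $x^*$ to $e\in\mathbb S^d$. A point at distance $s\le\pi/4$ from $K$ lifts to $x=z\cos s+e\sin s$, with $z\perp e$ a unit vector. By invariance, $\eta_t$ is the law of the class of
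\[
y=e\cos\varrho+\omega\sin\varrho,
\]
where $\varrho\in(0,\pi/2]$, and $\omega$ is independent of $\varrho$ and uniform on the unit sphere of $e^\perp$. In particular $\eta_t(\Cut(x))=0$, so $u_t(x)$ is uniquely determined. The geodesic symmetry at $z$ fixes the class of $e$, and hence $u_t(z)=0$.

With $b:=\langle x,y\rangle\ne0$, the logarithm of $\mathbb{RP}^d$ lifts to
\[
\log_xy=\operatorname{sgn}(b)\frac{\arccos|b|}{\sqrt{1-b^2}}(y-bx).
\]
If $\langle x,y\rangle$ and $\langle z,y\rangle$ have the same sign, this gives $|\log_xy-\log_zy|\le Cs$ in $\mathbb R^{d+1}$. Otherwise $\sin\varrho\,|\langle z,\omega\rangle|\le s$. Given $\varrho$, the latter event has probability at most $C\min\{1,s/\varrho\}\le C(s/\varrho)^{1/2}$. By Step 1,
\begin{equation}\label{eq:holder}
\|u_t(x)\|^2\le Cs.
\end{equation}

\textbf{Step 3: No contribution from $K$.} Fix an even integer $p\ge1+2\lambda/\sigma^2$. The functions
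\[
\phi_j:=\int_0^rp\zeta^{p-1}\chi\big(2^j(\pi/2-\zeta)\big)\dd\zeta
\]
are smooth on $M$ for large $j$. With $s=\pi/2-r$, estimate \eqref{eq:holder} gives
\[
\big|\cL_{u_t}\phi_j-\chi(2^js)\cL_{u_t}r^p\big|\le C\,\mathbf 1_{\{2^{-j}<s<2^{1-j}\}}.
\]
These sets are disjoint, so their $\rho_t\dd t$-measures tend to zero. Hence \eqref{eq:weak} holds for $\phi=r^p$, with the inner integral taken over $M\setminus K$. There $\Delta r\ge0$, and therefore
\[
\cL_vr^p\ge pr^{p-2}\|v\|\Big(\frac{\sigma^2}2(p-1)\|v\|-\lambda r\Big)\ge-C_p\Theta(v),\qquad\Theta(v):=\|v\|\,\big|\|v\|-r\big|,
\]
with $C_p:=\lambda p(\pi/2)^{p-2}$. We conclude that
\[
\inf_{t\le T}\int r^p\dd\rho_t\ge\int r^p\dd\rho_0-C_p\int_0^T\!\!\int\Theta(u_t)\dd\rho_t\dd t.
\]

\textbf{Step 4: Large $\alpha$.} The function $\Theta$ is continuous, $\Theta(u_*)=0$, and $\|u_t\|\le\pi/2$. By Proposition \ref{prop:limit} and \eqref{eq:young}, the last integral tends to zero along every sequence of solutions with $\alpha_n\to\infty$. Since $r^2\ge(2/\pi)^{p-2}r^p$, the claim holds with $c_0:=\frac14(2/\pi)^{p-2}\int r^p\dd\rho_0$.
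\end{proof}

\begin{remark}
\textup{The proposition covers the radial Ackley function and the Haar initial law of \cite[Section 5.3]{HKP}. Only consensus fails: by Proposition \ref{prop:limit}, the Gibbs measure still finds $x^*$. There is no conflict with the simulation reported there, which uses $N=150$ and $\alpha=10^9$. In that regime one expects the Gibbs weights to sit on a single particle, and then the original noise agrees with that of Theorem \ref{thm:mod}.}
\end{remark}

\appendix
\section{Proofs of Lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:U}}
(i) Take $\xi=v$ in the definition of $U$, and use $H(\xi,y)\le\|\xi\|\dist(x,y)$.

(ii) Minimizing vectors are locally bounded, and limits of minimizing vectors are minimizing. Hence $H$ is upper semicontinuous on $TM\times M$. Given $\xi\in T_xM$, choose $\xi_n\in T_{x_n}M$ with $\xi_n\to\xi$. Apply the portmanteau theorem to the measures $\delta_{\xi_n}\otimes\eta_n$ and the nonpositive upper semicontinuous function $H(\xi,y)-\|\xi\|\dist(x,y)$. Since $\int\dist(x_n,y)\dd\eta_n\to\int\dist(x,y)\dd\eta$, we obtain
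\[
\langle v,\xi\rangle\le\limsup_n\int H(\xi_n,y)\dd\eta_n(y)\le\int H(\xi,y)\dd\eta(y).
\]

(iii) For $y\notin\Cut(x)$, the function $H(\xi,y)=\langle\log_xy,\xi\rangle$ is linear in $\xi$. This gives the first assertion. The relation $y\in\Cut(x)$ is closed and symmetric, so Fubini's theorem gives
\[
\int\eta(\Cut(x))\dd\mathrm{vol}(x)=\int\mathrm{vol}(\Cut(y))\dd\eta(y)=0.
\]

\subsection{Proof of Lemma \ref{lem:smooth}}
The distance $r$ is locally semiconcave on $M\setminus\{x^*\}$ \cite{MM}. That is, in charts its distributional Hessian is locally bounded above. Since $f'\ge0$ and $f$ is constant near $0$, the same holds on all of $M$ for the compactly supported Lipschitz function $\Phi:=f(r)-f(\infty)$.

Write $\Phi=\sum_i\zeta_i\Phi$, with finitely many smooth $\zeta_i\ge0$ compactly supported in charts. By the product rule, each $\zeta_i\Phi$ is Lipschitz and has coordinate Hessian bounded above. Mollification in the chart preserves both bounds. The mollified functions converge uniformly, and in $C^2_{\rm loc}$ wherever $\Phi$ is smooth, in particular off $\Cut(x^*)$. Let $\Phi_k$ be their sum plus $f(\infty)$. Since $\Delta$ equals $g^{ij}\partial_{ij}$ plus a first-order operator, $\Delta\Phi_k\le C$.

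\end{document}
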